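\documentclass{amsart}
\usepackage{amssymb,mathtools}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dt}{\mathord{\cdot}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{The near-optimality of geometric scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Geometric scaling maximizes $c\dt x$ over a $0/1$-polytope $P\subset\mathbb{R}^n$ by augmentations whose lengths sum to $O(n\log nC)$, where $C$ bounds the coordinates of the integer vector $c$. The known lower bounds in this setting concern particular algorithms. We prove one that holds for all of them. Let $\ell=\min\{n,\log nC\}$, and charge one unit per oracle call and one unit per coordinate changed. Then every randomized algorithm pays $\Omega(n\ell/\log\ell)$, even if it may query arbitrary objectives and always receives a maximum-ratio augmentation. Hence geometric scaling is optimal up to a factor $O(\log\log nC)$ when $C\leq2^n$. The same lower bound applies to the number of yes/no optimality tests needed to optimize over $P$. For unrestricted $c$, we show that this number lies between $\Omega(n^2/\log n)$ and $2n^2$.
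\end{abstract}
\maketitle

\section{Introduction}\label{sec.intro}

Worst-case constructions in linear optimization are usually aimed at one method. The Klee--Minty cubes~\cite{KM} defeat a pivot rule, and the linear programs of Allamigeon, Benchimol, Gaubert, and Joswig~\cite{ABGJ} defeat a family of interior point methods, but other algorithms may solve these instances quickly. When the feasible region is only accessible through an oracle, one can ask for instances on which every method is slow. We give such instances for primal augmentation on $0/1$-polytopes.

Consider a $0/1$-polytope $P\subset[0,1]^n$ with vertex set $v(P)$, a vertex $x^0$ of $P$, and a vector $c$ in $\mathbb{Z}^n$ such that $\|c\|_\infty\leq C$. The problem is to solve
\begin{equation}\label{eq.problem}
\max\{c\dt x:x\in v(P)\}\mbox{.}
\end{equation}
Given a vertex $x$ and a vector $w$, an \emph{augmentation oracle} returns a vertex $y$ such that $w\dt y>w\dt x$, or reports that there is none. It is a \emph{maximum-ratio augmentation} (MRA) oracle when $y$ always maximizes $w\dt(y-x)/\|y-x\|_1$. Bit scaling solves (\ref{eq.problem}) with $O(n\log C)$ calls to an augmentation oracle~\cite{GL,SWZ}. So does the geometric scaling method of Schulz and Weismantel~\cite{SW}, in the form given by Le Bodic, Pavelka, Pfetsch, and Pokutta~\cite{LPPP}, who also show that the bound for bit scaling is attained. Deza, Pokutta, and Pournin~\cite{DPP} found simplices on which geometric scaling makes $n$ augmentations, and Deza and Pokutta~\cite{DP} recently forced $n^{3/2}/128$ augmentations for MRA. All these constructions use the knowledge of which queries the algorithm makes.

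Geometric scaling guarantees more than a small number of calls: its augmentations change only $O(n\log nC)$ coordinates altogether. We ask whether any algorithm can do substantially less work. An algorithm receives $c$ and $x^0$. It may be randomized, its computations are free, and it learns about $P$ by two kinds of queries, in which $w$ is any vector of $\mathbb{R}^n$.
\begin{itemize}
\item An \emph{optimality test} tells whether a point $x$ of $\{0,1\}^n$ is a vertex of $P$ that maximizes $w\dt x$. It costs $1$. When $w=0$, this is a \emph{membership test}.
\item An \emph{augmentation call} at $x$ costs $1+\|y-x\|_1$ if a vertex $y$ is returned, and $1$ otherwise. The call is rejected if $x$ is not a vertex.
\end{itemize}
The \emph{cost} of an execution is the total cost of its queries. Throughout the article, $\log$ is the logarithm in base $2$ and
$$
\ell=\min\{n,\log nC\}\mbox{.}
$$
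Our main result is as follows.

\begin{thm}\label{thm.main}
For every large enough $n$ and every integer $C\geq3$, there is a vector $c$ in $\mathbb{Z}^n$ with $\|c\|_\infty\leq C$ that has the following property. Any algorithm that solves (\ref{eq.problem}) with probability at least $1/2$ on every $0/1$-polytope, using optimality tests and an MRA oracle, has expected cost
$$
\Omega\!\left(\frac{n\ell}{\log\ell}\right)
$$
on some $0/1$-polytope.
\end{thm}

The bound holds a fortiori for an arbitrary augmentation oracle. Thus, when $C\leq2^n$, the cost of geometric scaling is within a factor $O(\log\log nC)$ of the best possible. The steps in the instance of~\cite{DP} have length of order $\sqrt{n}$, so a quadratic cost was known for MRA itself. To our knowledge, no superlinear bound was known for all algorithms.

Optimization and optimality testing are polynomially equivalent for $0/1$-polytopes; see Schulz~\cite{Schulz}. Theorem~\ref{thm.main} and the upper bounds of Section~\ref{sec.gs} determine the query complexity of that reduction up to logarithmic factors.

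\begin{cor}\label{cor.tests}
When $C\geq3$, the number of optimality tests needed to solve (\ref{eq.problem}) without any other oracle is $\Omega(n\ell/\log\ell)$ and $O(n\min\{n,\ell\log n\})$. When $c$ is unrestricted, it is $\Omega(n^2/\log n)$ and at most $2n^2$.
\end{cor}

Nearly quadratic lower bounds are also known for convex optimization with oracles that answer one bit at a time~\cite{BKM,Vempala}. They concern other oracles and other feasible sets, and we do not use them.

The vertices of our polytopes are random points in parallel hyperplanes, called levels, whose distance to the optimal value decreases geometrically. Each level has far fewer vertices than the one before. Seen from a vertex $x$, the next level hides all the later ones: a halfspace with $x$ on its boundary that has a noticeable chance of containing a later vertex also contains a vertex of the next level. An algorithm must therefore identify a vertex in every level, and each of these carries $\Omega(n)$ bits of information. Since the algorithm knows $c$ and can, for instance, query its digits, the hiding property is needed for every halfspace. Since the number of levels can be of order $n/\log n$, the underlying counting estimates may only lose polynomial factors.

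Several ingredients come from other contexts. Entropy estimates for halfspaces are used for random $0/1$-polytopes by Dyer, F\"uredi, and McDiarmid~\cite{DFM} and by B\'ar\'any and P\'or~\cite{BP}. Counting integer points by a Gaussian approximation at a point of maximum entropy is the method of Barvinok and Hartigan~\cite{BH}. Rothvo\ss{} and Sanit\`a~\cite{RS} use a random vector with no good Diophantine approximation to bound the Chv\'atal rank. Arguments in which an algorithm uncovers one level at a time go back to Nemirovski~\cite{Nemirovski}.

Section~\ref{sec.gs} contains the upper bounds on the cost and on the number of tests. The counting estimates are established in Section~\ref{sec.count}, and Theorem~\ref{thm.main} is proven in Section~\ref{sec.lower}. In Section~\ref{sec.accuracy}, the same polytopes give a lower bound on the number of calls to an oracle that returns a nearly best improvement, which is tight when that oracle is accurate enough. Section~\ref{sec.calls} shows that $O(n+n\log C/\log n)$ augmentation calls suffice when lengths are not charged, and states what remains open.

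\section{The cost of geometric scaling}\label{sec.gs}

If $x$ and $y$ belong to $\{0,1\}^n$, then $|y_i-x_i|=(1-2x_i)(y_i-x_i)$. Hence, for a fixed $x$, any weighted sum of the quantities $|y_i-x_i|$ is an affine function of $y$ and can be included in the objective of a query. In particular, one augmentation call returns a point of
$$
\mathcal{S}_P(\mu,x)=\Bigl\{y\in v(P):c\dt(y-x)>\mu\|y-x\|_1\Bigr\}
$$
or shows that this set is empty. Algorithm~\ref{alg.gs} describes geometric scaling. We call an iteration of its outer loop a \emph{phase}.

\begin{algorithm}[ht]
\caption{Geometric scaling}\label{alg.gs}
$\mu\leftarrow C$, $x\leftarrow x^0$\;
\While{$\mu\geq1/n$}{
$\mu\leftarrow\mu/2$\;
\lWhile{$\mathcal{S}_P(\mu,x)\neq\emptyset$}{replace $x$ by a point of $\mathcal{S}_P(\mu,x)$}
}
\Return $x$\;
\end{algorithm}

The next statement is implicit in the usual analysis of the method.

\begin{prop}[\cite{LPPP,SW}]\label{prop.cost}
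Algorithm~\ref{alg.gs} solves (\ref{eq.problem}) at cost $O(n\log nC)$.
\end{prop}
\begin{proof}
There are at most $\log nC+1$ phases. When the phase with parameter $\mu$ starts, $\mathcal{S}_P(2\mu,x)$ is empty, and $c\dt x$ is therefore within $2\mu n$ of the optimum. An augmentation of length $t$ gains more than $\mu t$, so the lengths of the augmentations in that phase sum to at most $2n$. After the last phase, $c\dt x$ is within $\mu n<1$ of the optimum, and $x$ is optimal by integrality.
\end{proof}

It is known that an augmentation can be recovered from optimality tests~\cite{Schulz}. By bisection, the number of tests can be made to depend on its length.

\begin{prop}\label{prop.tests}
Algorithm~\ref{alg.gs} can be executed with $O(n\log n\log nC)$ optimality tests and no augmentation call.
\end{prop}
\begin{proof}
Write $[m]=\{1,\ldots,m\}$. Call a subset $J$ of $[n]$ \emph{sufficient} when some point of $\mathcal{S}_P(\mu,x)$ coincides with $x$ outside of $J$. This is decided by one test at $x$, with the objective
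$$
c\dt y-\mu\|y-x\|_1-\|c\|_1\sum_{i\notin J}|y_i-x_i|\mbox{.}
$$

Assume that $[n]$ is sufficient and start with $I=\emptyset$. Find by bisection the least $m\geq0$ such that $I\cup[m]$ is sufficient. If $m>0$, add $m$ to $I$ and repeat; the values of $m$ strictly decrease. When $m=0$, the set $I$ is sufficient and, by the minimality of the successive values of $m$, no proper subset of $I$ is. Flipping the coordinates of $x$ indexed by $I$ then yields a point of $\mathcal{S}_P(\mu,x)$. This takes $O(|I|\log n)$ tests, and the result follows from Proposition~\ref{prop.cost}.
\end{proof}

For very large $C$, it is better to release the coordinates one at a time, in the spirit of the ordered shadow rule from~\cite{BDKS}.

\begin{prop}\label{prop.square}
For any $c$ in $\mathbb{Z}^n$, problem (\ref{eq.problem}) can be solved with at most $2n^2$ optimality tests.
\end{prop}
\begin{proof}
Let $G_i$ be the face of $P$ whose points coincide with $x^0$ outside of $[i]$. Assume that we know a vertex $x$ that is optimal in $G_{i-1}$, and let $\rho^\star$ be the maximum of $c\dt(y-x)$ over $G_i$. If $\rho\geq0$, then $x$ maximizes $c\dt y-\rho|y_i-x_i|$ over $G_i$ if and only if $\rho^\star\leq\rho$. One test decides this, by penalizing the coordinates outside of $[i]$ as above. As $\rho^\star$ is one of at most $2^n$ known numbers, $n$ tests determine it.

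If $\rho^\star=0$, then $x$ is optimal in $G_i$. Otherwise, take $\rho=\rho^\star-1/2$. The vertices of $G_i$ that improve on $x$ for the modified objective are then exactly the optimal vertices of $G_i$. Starting from $J=[i]$, remove each element in turn from $J$ if one of these vertices still coincides with $x$ outside of the smaller set. After at most $n$ tests, $J$ is minimal and identifies such a vertex. Since $G_0=\{x^0\}$ and $G_n=P$, the result follows.
\end{proof}

No bound on the computation time is claimed in Proposition~\ref{prop.square}. Corollary~\ref{cor.tests} follows from Theorem~\ref{thm.main} and the last two propositions.

\section{Counting $0/1$-points in a hyperplane}\label{sec.count}

From now until the end of Section~\ref{sec.accuracy}, $n$ is larger than a suitable absolute constant. A \emph{halfspace} is a set of the form $\{z\in\mathbb{R}^n:w\dt z>t\}$, where $w=0$ is allowed. We set
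$$
\delta=\frac{1}{100},\qquad\kappa=\frac{1-\cos(\delta/4)}{6},\qquad\varepsilon=\kappa^2,\qquad\Delta=\frac{8\pi}{\delta}\ln n\mbox{,}
$$
and consider an integer $Q$ such that $2\leq Q\leq e^{\varepsilon n}$. We first choose the objective.

\begin{lem}\label{lem.c}
There is a vector $c$ in $\{Q,\ldots,2Q-1\}^n$ such that
\begin{equation}\label{eq.c}
\sum_{i=1}^n\sin^2\frac{\tau c_i}{2Q}\geq\kappa n\quad\mbox{whenever}\quad\delta\leq|\tau|\leq\pi Q\mbox{.}
\end{equation}
\end{lem}
\begin{proof}
Draw the coordinates of $c$ uniformly and independently. If $\delta\leq\tau\leq\pi Q$, then the expectation of $e^{\ii\tau c_i/Q}$ has modulus
$$
\frac{|\sin(\tau/2)|}{Q\sin(\tau/(2Q))}\mbox{.}
$$
The denominator is at least $\tau/\pi\geq2$ when $\tau\geq2\pi$, and at least $2\sin(\tau/4)$ when $\tau\leq2\pi$. In both cases the modulus is at most $\cos(\delta/4)$. Hence each term in (\ref{eq.c}) has expectation at least $3\kappa$. By Hoeffding's inequality, the sum is below $2\kappa n$ with probability at most $e^{-2\varepsilon n}$. That sum is an even, $n$-Lipschitz function of $\tau$, so a union bound over a grid of step $\kappa$, which has $O(e^{\varepsilon n})$ points, completes the proof.
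\end{proof}

Fix such a vector $c$. For an integer $\nu$, denote
$$
F(\nu)=\bigl\{z\in\{0,1\}^n:c\dt z=\nu\bigr\}\mbox{.}
$$
For a point $p$ of $[0,1]^n$, let $\PP_p$ be the product distribution on $\{0,1\}^n$ with mean $p$. Its entropy is
$$
h(p)=-\sum_{i=1}^n\bigl(p_i\ln p_i+(1-p_i)\ln(1-p_i)\bigr)\mbox{.}
$$
We say that $p$ is \emph{central} when $h(p)\geq(\ln2-3\varepsilon)n$. By Pinsker's inequality, $n\ln2-h(p)\geq2\sum_i(p_i-1/2)^2$. A central point therefore has at most $24\varepsilon n\leq\kappa n/4$ coordinates outside of $[1/4,3/4]$.

\begin{lem}\label{lem.local}
Let $p$ be a central point and $\nu$ an integer.
\begin{enumerate}
\item[(i)] The probability $\PP_p(F(\nu))$ is at most $1/Q$.
\item[(ii)] If $p\in(0,1)^n$, $c\dt p=\nu$, and $a_i=\ln(p_i/(1-p_i))$ for all $i$, then
$$
\PP_p\bigl(z\in F(\nu)\mbox{ and }|a\dt(z-p)|<\Delta\bigr)\geq\frac{1}{n^2Q}\mbox{.}
$$
\end{enumerate}
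\end{lem}
\begin{proof}
Write $s_i=p_i(1-p_i)$. For $u$ in $\mathbb{R}^n$, let $\psi(u)$ be the expectation of $e^{\ii u\dt(z-p)}$ under $\PP_p$. It is a product of $n$ factors $\psi_i$, and $|\psi_i|^2=1-4s_i\sin^2(u_i/2)$. Hence,
$$
|\psi(u)|\leq\exp\Bigl(-2\sum_{i=1}^ns_i\sin^2\frac{u_i}{2}\Bigr)\mbox{.}
$$
We take $u=\tau c/Q$ for assertion (i), and
$$
u=\frac{2\pi r}{\Delta}\,a+\frac{\tau}{Q}\,c\quad\mbox{with}\quad|r|\leq1
$$
for assertion (ii). If $p_i$ lies in $[1/4,3/4]$, then $s_i\geq3/16$ and $u_i$ is within $O(1/\Delta)$ of $\tau c_i/Q$. By (\ref{eq.c}), these coordinates contribute at least $\frac{3}{16}(\frac34\kappa-o(1))n\geq\kappa n/8$ to the above sum when $\delta\leq|\tau|\leq\pi Q$. Therefore,
\begin{equation}\label{eq.tail}
|\psi(u)|\leq e^{-\kappa n/4}\quad\mbox{whenever}\quad\delta\leq|\tau|\leq\pi Q\mbox{.}
\end{equation}
Assertion (i) follows by Fourier inversion:
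$$
\PP_p(F(\nu))\leq\frac{1}{2\pi Q}\int_{-\pi Q}^{\pi Q}|\psi(\tau c/Q)|\,d\tau\leq\frac{\delta}{\pi Q}+e^{-\kappa n/4}\leq\frac1Q\mbox{.}
$$

For assertion (ii), we use Selberg's minorant of an interval (see~\cite{Vaaler}),
$$
\varphi(y)=\frac{\sin^2\pi y}{\pi^2y^2(1-y^2)}=\int_{-1}^1g(r)e^{2\pi\ii ry}\,dr\mbox{,}\quad\mbox{where}\quad g(r)=1-|r|+\frac{\sin2\pi|r|}{2\pi}\mbox{.}
$$
The identity is checked by direct integration. On $[-1,1]$, the function $g$ takes its values in $[0,1]$ and is non-increasing in $|r|$. In particular $\varphi\leq\varphi(0)=1$. Moreover, $\varphi(y)\leq0$ when $|y|\geq1$. The probability in (ii) is thus at least the expectation of $\one_{F(\nu)}(z)\,\varphi(a\dt(z-p)/\Delta)$, which is equal to
\begin{equation}\label{eq.integral}
\frac{1}{2\pi Q}\int_{-1}^1\int_{-\pi Q}^{\pi Q}g(r)\psi(u)\,d\tau\,dr\mbox{.}
\end{equation}

Consider the box $\mathcal{B}=[-1,1]\times[-\delta,\delta]$ and the quantity $V=\sum_is_iu_i^2$, which is a quadratic form in $(r,\tau)$. Assume that $(r,\tau)$ belongs to $\mathcal{B}$. If $|a_i|\leq4\ln n$, then $|u_i|\leq3\delta$. Otherwise, $|u_i|\leq|a_i|$ and, as $s_i\leq e^{-|a_i|}$, we get $s_i|u_i|^3\leq n^{-2}$. In both cases $s_i|u_i|$ and $s_iu_i^2$ are at most $1$. Taylor's formula gives
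$$
\Bigl|\psi_i-1+\frac{s_iu_i^2}{2}\Bigr|\leq\frac{s_i|u_i|^3}{6}\quad\mbox{and}\quad|\ln\psi_i-(\psi_i-1)|\leq|\psi_i-1|^2\leq\frac{s_i|u_i|^3}{4}\mbox{.}
$$
Summing over $i$ shows that $\psi(u)=e^{-V/2+\theta}$ with $|\theta|\leq2\delta(V+1)$. Consequently,
$$
\bigl|\psi(u)-e^{-V/2}\bigr|\leq|\theta|e^{|\theta|-V/2}\leq\frac14e^{-V/4}\mbox{.}
$$

Let $I$ be the integral of $g(r)e^{-V/2}$ over $\mathcal{B}$. By dilating both variables and using the monotonicity of $g$,
$$
\iint_{\mathcal{B}}g(r)e^{-V/4}=2\iint_{\mathcal{B}/\sqrt2}g(\sqrt2r)e^{-V/2}\leq2I\mbox{.}
$$
The integral of $g(r)\psi(u)$ over $\mathcal{B}$ therefore has real part at least $I/2$. Since $s_ia_i^2\leq1$ and $c_i/Q\leq2$, we have $V\leq2n(r^2+\tau^2)$. Restricting to the square where $|r|$ and $|\tau|$ are at most $1/\sqrt{n}$ shows that $I=\Omega(1/n)$. By (\ref{eq.tail}), the rest of the double integral in (\ref{eq.integral}) has modulus at most $4\pi Qe^{-\kappa n/4}$, which is exponentially small. Hence (\ref{eq.integral}) is $\Omega(1/(nQ))$.
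\end{proof}

The next lemma turns one fractional point of a halfspace into many $0/1$-points of that halfspace with the same objective value.

\begin{lem}\label{lem.count}
There is an absolute constant $b$ with the following property. If $q$ is a point of $[0,1]^n$ such that $h(q)\geq(\ln2-2\varepsilon)n$ and $\nu=c\dt q$ is an integer, then every halfspace $H$ that contains $q$ satisfies
$$
|F(\nu)\cap H|\geq\frac{e^{h(q)}}{n^{b-1}Q}\mbox{.}
$$
\end{lem}
\begin{proof}
Write $H=\{z:w\dt z>t\}$. For $\lambda\geq0$, let $p(\lambda)$ be the maximizer of the strictly concave function $h(p)+\lambda w\dt p$ over the slice $\{p\in[0,1]^n:c\dt p=\nu\}$. It depends continuously on $\lambda$. As $0<\nu<\|c\|_1$, the slice meets $(0,1)^n$, and since $h$ has infinite slope at the boundary of the cube, $p(\lambda)$ belongs to $(0,1)^n$. By optimality,
\begin{equation}\label{eq.tilt}
h(p(\lambda))+\lambda\bigl(w\dt p(\lambda)-t\bigr)\geq h(q)+\lambda(w\dt q-t)\mbox{.}
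\end{equation}

As $w\dt q>t$, the quantity $\lambda(w\dt p(\lambda)-t)$ goes to infinity with $\lambda$. It vanishes at $\lambda=0$, so we can pick $\lambda>0$ for which it is equal to $\Delta$. Let $p=p(\lambda)$. By (\ref{eq.tilt}), $h(p)\geq h(q)-\Delta$, and $p$ is central. The vector $a$ from Lemma~\ref{lem.local} is $-\nabla h(p)$, so the optimality conditions state that $a-\lambda w$ is a multiple of $c$.

Now consider a point $z$ of $F(\nu)$ such that $|a\dt(z-p)|<\Delta$. Then
$$
\lambda(w\dt z-t)=\Delta+a\dt(z-p)>0\mbox{,}
$$
and $z$ belongs to $H$. In addition,
$$
\PP_p(z)=e^{-h(p)+a\dt(z-p)}\leq e^{-h(q)+2\Delta}\mbox{.}
$$
By Lemma~\ref{lem.local}(ii), there are at least $e^{h(q)-2\Delta}/(n^2Q)$ such points. The lemma follows with $b=16\pi/\delta+3$.
\end{proof}

Assume that the integer $\nu$ is within $2Q\sqrt{n}$ of $\|c\|_1/2$. The point $q$ whose coordinates are all equal to $\nu/\|c\|_1$ then satisfies $n\ln2-h(q)\leq4\sum_i(q_i-1/2)^2\leq16$. Lemma~\ref{lem.count} with $H=\mathbb{R}^n$, and Lemma~\ref{lem.local}(i) with the uniform distribution, give
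\begin{equation}\label{eq.size}
\frac{2^n}{n^bQ}\leq|F(\nu)|\leq\frac{2^n}{Q}\mbox{.}
\end{equation}

We can now show that few $0/1$-points are lost when a large part of a hyperplane is slightly contracted towards a vertex of the cube.

\begin{thm}\label{thm.contract}
Let $H$ be a halfspace and $\nu$ an integer such that $|F(\nu)\cap H|\geq2^ne^{-\varepsilon n}$. For $x$ in $\{0,1\}^n$ and $0\leq\eta\leq\varepsilon$, denote
$$
\nu'=(1-\eta)\nu+\eta\,c\dt x\quad\mbox{and}\quad H'=(1-\eta)H+\eta x\mbox{.}
$$
If $\nu'$ is an integer, then $|F(\nu')\cap H'|\geq e^{-\eta n}n^{-b}|F(\nu)\cap H|$.
\end{thm}
\begin{proof}
Let $p$ be the centroid of $A=F(\nu)\cap H$. The average of $\ln\PP_p(z)$ over $A$ is $-h(p)$, and by the inequality of arithmetic and geometric means,
$$
|A|\leq e^{h(p)}\PP_p(A)\mbox{.}
$$
This first shows that $h(p)\geq(\ln2-\varepsilon)n$ and then, by Lemma~\ref{lem.local}(i), that $|A|\leq e^{h(p)}/Q$. The point $q=(1-\eta)p+\eta x$ lies in $H'$ and satisfies $c\dt q=\nu'$. By concavity, $h(q)\geq(1-\eta)h(p)\geq h(p)-\eta n$. It remains to apply Lemma~\ref{lem.count} to $q$ and $H'$.
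\end{proof}

\section{Worst-case instances for all augmentation algorithms}\label{sec.lower}

Given an integer $C\geq3$, let
$$
Q=\min\bigl\{\lceil C/2\rceil,\lfloor e^{\varepsilon n/4}\rfloor\bigr\}
$$
and take $c$ from Lemma~\ref{lem.c}, so that $\|c\|_\infty\leq C$. The construction depends on an integer $B\geq\ell$, which will be $\lceil\ell\rceil$ in the proof of Theorem~\ref{thm.main}. Set
$$
K=\left\lfloor\frac{\zeta\ell}{\log B}\right\rfloor\quad\mbox{and}\quad R=\bigl\lfloor e^{\varepsilon n/(4K)}\bigr\rfloor\mbox{,}
$$
where we assume that $K\geq1$. The absolute constant $\zeta$ in $(0,1)$ is chosen so small that
\begin{equation}\label{eq.param}
B^K\leq Q\sqrt{n}\quad\mbox{and}\quad R\geq e^{n/B}n^{2b+10}\mbox{.}
\end{equation}
The first inequality can be achieved because $B^K\leq2^{\zeta\ell}$ and $\log(Q\sqrt n)=\Omega(\ell)$. For the second one, note that $n/K\geq n\log\ell/(\zeta\ell)$, and that $n\log\ell/\ell$ is at least both $n/B$ and $\log n$ since $\log n\leq\ell\leq n$.

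For $0\leq j\leq K$, denote
$$
\nu_j=\bigl\lfloor\|c\|_1/2\bigr\rfloor-B^{K-j}\quad\mbox{and}\quad F_j=F(\nu_j)\mbox{.}
$$
All the sets $F_j$ satisfy (\ref{eq.size}). Fix a point $x^0$ in $F_0$ and let $X_0=\{x^0\}$. For $1\leq j\leq K$, let $X_j$ consist of $R^{K-j}$ points drawn uniformly from $F_j$, all the draws being independent. The points of $X_j$ are the vertices \emph{of level $j$}. Let $P_k$ be the convex hull of the vertices of level at most $k$. Our instance is $P=P_K$. It has at most $R^K\leq e^{\varepsilon n/4}$ vertices, and its unique optimal vertex is the one of level $K$. By (\ref{eq.size}), any given point $z$ satisfies
\begin{equation}\label{eq.guess}
\Pr[z\in X_j]\leq\frac{R^{K-j}}{|F_j|}\leq2^{-n/2}\quad\mbox{when}\quad j\geq1\mbox{.}
\end{equation}

For a subset $H$ of $\mathbb{R}^n$ and $j\geq1$, the expected number of draws of level $j$ that fall in $H$ is
$$
N_j(H)=R^{K-j}\frac{|F_j\cap H|}{|F_j|}\mbox{.}
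$$
We write $H(x,w,t)$ for the halfspace $\{z:w\dt(z-x)>t\}$.

\begin{lem}\label{lem.dominate}
Let $x$ belong to $F_i$, and assume that $i+2\leq j\leq K$ and $t\geq0$. For any vector $w$, if $N_j(H(x,w,t))\geq n^{-6}$, then
$$
N_{i+1}\bigl(H(x,w,(1-1/B)t)\bigr)\geq n^4\mbox{.}
$$
\end{lem}
\begin{proof}
Let $H=H(x,w,t)$. By (\ref{eq.size}), and as $Q$ and $R^{K-j}$ are at most $e^{\varepsilon n/4}$,
$$
|F_j\cap H|\geq2^nn^{-b-6}e^{-\varepsilon n/2}\geq2^ne^{-\varepsilon n}\mbox{.}
$$
Apply Theorem~\ref{thm.contract} with $\nu=\nu_j$ and
$$
\eta=\frac{\nu_j-\nu_{i+1}}{\nu_j-\nu_i}=\frac{B^{K-i-1}-B^{K-j}}{B^{K-i}-B^{K-j}}\leq\frac1B\leq\varepsilon\mbox{.}
$$
Then $\nu'=\nu_{i+1}$, and $H'=H(x,w,(1-\eta)t)$ is contained in $H(x,w,(1-1/B)t)$. Level $i+1$ has at least $R$ times as many draws as level $j$, and $|F_{i+1}|\leq n^b|F_j|$. Therefore,
$$
N_{i+1}(H')\geq R\,e^{-n/B}n^{-2b}N_j(H)\mbox{,}
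$$
which is at least $n^4$ by (\ref{eq.param}).
\end{proof}

We say that $P$ is \emph{typical} when
\begin{enumerate}
\item[(a)] any two of its vertices are at distance at least $n/4$ for the $1$-norm, and
\item[(b)] for all $j\geq1$, every halfspace $H$ such that $N_j(H)\geq n^4$ meets $X_j$.
\end{enumerate}

\begin{lem}\label{lem.typical}
The polytope $P$ is typical with probability $1-o(1)$.
\end{lem}
\begin{proof}
At most $2^{0.82n}$ points of $\{0,1\}^n$ are within distance $n/4$ of a given one. As there are at most $e^{\varepsilon n/2}$ pairs to consider, (a) follows from (\ref{eq.size}) and a union bound. Halfspaces cut out at most $2^{n(n+1)}$ subsets of $\{0,1\}^n$, one for each region of an arrangement of $2^n$ hyperplanes in $\mathbb{R}^{n+1}$. The set $X_j$ misses $H$ with probability at most $e^{-N_j(H)}$, so (b) also follows from a union bound.
\end{proof}

Let us specify how the MRA oracle breaks ties. Given a query $(x,w)$, the vectors $d(z)=(z-x)/\|z-x\|_1$ are pairwise distinct when $z$ ranges over $\{0,1\}^n\setminus\{x\}$. Sort these points $z$ by decreasing value of $w\dt d(z)$ and, in case of a tie, by decreasing lexicographic order of $d(z)$. This order does not depend on $P$. We call the first vertex of $P$ in this order the \emph{leader} of the query. The oracle returns the leader $y$ if $w\dt y>w\dt x$. Otherwise, $x$ is optimal for $w$. Hence, at a vertex $x$, the leader determines the answer to both kinds of queries.

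\begin{lem}\label{lem.hide}
Let $k\leq K-2$. Fix the sets $X_0$ to $X_{k+1}$, a vertex $x$ of level at most $k$, and a vector $w$. The probability, over the remaining levels, that $P$ is typical and that the leader of $(x,w)$ has level at least $k+2$ is at most $n^{-5}$.
\end{lem}
\begin{proof}
The above order sorts the points by strictly decreasing value of $w'\dt d(z)$, for a small perturbation $w'$ of $w$. Each of its initial segments is thus defined by an inequality $w'\dt(z-x)>\mu\|z-x\|_1$. In other words, it is the intersection of $\{0,1\}^n$ with a halfspace of the form $H(x,w'',0)$.

Call a set $H$ \emph{thin} when $N_j(H)<n^{-6}$ for all $j\geq k+2$, and let $U$ be the largest thin initial segment. The set $U$ does not depend on the remaining levels. Hence it contains a vertex of level at least $k+2$ with probability at most $Kn^{-6}\leq n^{-5}$.

Assume that it contains no such vertex and that $P$ is typical. Let $i$ be the level of $x$ and $z$ a vertex of level at least $k+2$. The initial segment that ends at $z$ is not thin. By Lemma~\ref{lem.dominate} with $t=0$ and by (b), it contains a vertex of level $i+1$. That vertex precedes $z$, so $z$ is not the leader.
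\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Take $B=\lceil\ell\rceil$, so that $K=\Theta(\ell/\log\ell)$, and let $W=Kn/20$. We show that a deterministic algorithm outputs the optimal vertex of the random polytope $P$ at cost at most $W$ with probability $o(1)$, uniformly in the algorithm. By averaging over its random choices, an algorithm as in the statement then has cost above $W$ with probability at least $1/2-o(1)$, and its expected cost is at least $W/3$ on some polytope.

Modify the algorithm so that each of its queries is preceded by a membership test of the queried point, and is skipped if that test fails. Let it also test its output for membership. We say that a vertex is \emph{found} when it is $x^0$, has passed a membership test, or has been returned by the oracle. Apart from membership tests, all queries are now made at found vertices. A query is \emph{revealing} when its answers for $P$ and for $P_{k+1}$ differ, where $k$ is the highest level of a vertex found before that query. This requires $k\leq K-2$.

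We first show that revealing queries are unlikely. Fix $s$ and $k$, and assume that the $s$th query is the first revealing one and that the highest level found before it is $k$. Each earlier query has the same answer for $P$ and for some $P_{k'+1}$ with $k'\leq k$. It then also has that answer for the intermediate polytope $P_{k+1}$. The $s$th query is therefore the one that the algorithm makes when it is run on $P_{k+1}$, and this query is determined by $X_0$ to $X_{k+1}$. Conditionally on these sets, the probability that $P$ is typical and that this query is revealing is at most $n^{-5}$. This follows from (\ref{eq.guess}) for a membership test, and from Lemma~\ref{lem.hide} for any other query. Summing over $s\leq n^3$ and $k<K$, and using Lemma~\ref{lem.typical}, we obtain that with probability $1-o(1)$,
\begin{equation}\label{eq.event}
P\mbox{ is typical and none of the first }n^3\mbox{ queries is revealing.}
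\end{equation}

Now consider a successful execution that satisfies (\ref{eq.event}) and whose cost, before the modification, is at most $W$. It makes at most $2W+1\leq n^3$ queries, so each query increases the highest level found by at most $1$. As the output has level $K$, the execution finds a vertex in each of the levels $1$ to $K$.

Record each answer by one bit, followed by the $n$ coordinates of the returned vertex if there is one. By (a), the resulting transcript has at most $5W+1$ bits. The transcripts of complete executions form a prefix-free set, so at most $2^{5W+1}$ of them are that short. Each transcript determines the found vertices. For one that contains a found vertex in every level, the probability that these points are all vertices of $P$ is at most $2^{-Kn/2}$, by (\ref{eq.guess}) and the independence of the levels. The executions under consideration therefore have total probability at most
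$$
2^{5W+1-Kn/2}=2^{1-Kn/4}=o(1)\mbox{,}
$$
as desired.
\end{proof}

\begin{rem}
The lengths alone account for the lower bound. Consider an algorithm that makes at most $n^3/3$ queries, all at $x^0$ or at returned vertices. When it succeeds and (\ref{eq.event}) holds, the oracle has returned a vertex in each of the levels $1$ to $K-1$, and the augmentations have total length at least $(K-1)n/4$. Any other fixed power of $n$ can replace $n^3$ if $\zeta$ is decreased.
\end{rem}

\begin{rem}
Early stopping reduces the number of steps of geometric scaling from $O(n\log nC)$ to $O(n\log C)$~\cite{DPP,LPPP}. No such reduction is possible for the cost. Indeed, when $C=3$, Theorem~\ref{thm.main} gives a lower bound of $\Omega(n\log n/\log\log n)$ for a vector $c$ in $\{2,3\}^n$.
\end{rem}

\section{The tradeoff between accuracy and the number of calls}\label{sec.accuracy}

It is observed in~\cite{DPP} that the number of steps of geometric scaling depends heavily on the quality of the oracle. We quantify this for all algorithms. For $\alpha\geq2$, say that a vertex $y$ is \emph{$\alpha$-accurate} for the query $(x,w)$ when
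$$
w\dt(y-x)\geq\Bigl(1-\frac1\alpha\Bigr)\max_{z\in v(P)}w\dt(z-x)\mbox{,}
$$
and that an augmentation oracle is $\alpha$-accurate when the vertices it returns are. Each call to such an oracle with $w=c$ divides the distance to the optimal value by at least $\alpha$. Hence $\lfloor\log nC/\log\alpha\rfloor+1$ calls solve (\ref{eq.problem}).

In this section, an algorithm uses no other oracle, and it makes its calls at $x^0$ or at returned vertices. Lengths are not charged. When $C\leq2^n$ and $\alpha\geq\log nC$, the next theorem shows that the above repetition is optimal up to a constant factor.

\begin{thm}\label{thm.accuracy}
For every large enough $n$, every integer $C\geq3$, and every $\alpha\geq2$, there is a vector $c$ in $\mathbb{Z}^n$ with $\|c\|_\infty\leq C$ that has the following property. Any algorithm that solves (\ref{eq.problem}) with probability at least $1/2$, for every $0/1$-polytope and every $\alpha$-accurate oracle, makes at least
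$$
\left\lfloor\frac{\zeta\ell}{\log\alpha\ell}\right\rfloor
$$
calls in the worst case.
\end{thm}
\begin{proof}
Use the polytope of Section~\ref{sec.lower} with $B=\lceil\max\{\alpha,\ell\}\rceil\leq\alpha\ell$. We can assume that $K\geq1$. It suffices to show that a deterministic algorithm that makes fewer than $K$ calls succeeds with probability $o(1)$.

The oracle follows this rule. For a query $(x,w)$ where $x$ has level $i$, let $y$ be the lexicographically first maximizer of $w$ among the vertices of level at most $i+1$. Select $y$ if it is $\alpha$-accurate, and otherwise select the lexicographically first maximizer of $w$ over $v(P)$. Return the selected vertex if it improves on $x$, and report that $x$ is optimal if it does not. This oracle is $\alpha$-accurate.

Consider the simulated execution in which the $s$th call is answered by applying this rule to $P_s$ instead of $P$. Its $s$th query $(x,w)$ is determined by $X_0$ to $X_{s-1}$, and the level $i$ of $x$ is at most $s-1$. Define thin sets as in the proof of Lemma~\ref{lem.hide}, with $k=s-1$. Let $U$ be the largest thin set among the nested sets $H(x,w,t)\cap\{0,1\}^n$, where $t\geq0$. With probability at least $1-n^{-5}$, it contains no vertex of level above $s$.

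Assume that this is the case and that $P$ is typical. Let $z$ be a vertex of level above $s$. If $0\leq t<w\dt(z-x)$, then $H(x,w,t)$ is not thin, and Lemma~\ref{lem.dominate} and (b) show that $w\dt(y-x)>(1-1/B)t$. Since $w\dt(y-x)\geq0$, it follows that
$$
w\dt(y-x)\geq\Bigl(1-\frac1\alpha\Bigr)w\dt(z-x)\mbox{.}
$$
Hence $y$ is $\alpha$-accurate in $P$ if and only if it is so in $P_s$. When it is not, $w$ has the same maximizers in both polytopes. The rule thus gives the same answer for $P$ and for $P_s$.

By a union bound, the real and the simulated executions coincide with probability $1-o(1)$. The output of the latter does not depend on $X_K$, so by (\ref{eq.guess}) it is optimal with probability at most $2^{-n/2}$.
\end{proof}

\section{A remark on the number of calls}\label{sec.calls}

We return to an arbitrary augmentation oracle. If only calls are counted, the $O(n\log C)$ bound of bit scaling and geometric scaling is not the best possible. The improvement below scales in base $n$ and keeps the center of the penalty fixed throughout a phase. The distance to that center then measures progress, as in the slim shadow rule of Black, De Loera, Kafer, and Sanit\`a~\cite{BDKS}.

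\begin{prop}\label{prop.calls}
If $n\geq2$, a deterministic algorithm solves (\ref{eq.problem}) with at most
$$
2n\Bigl(1+\frac{\log C}{\log n}\Bigr)
$$
calls to any augmentation oracle.
\end{prop}
\begin{proof}
Obtain $c^t$ by rounding the coordinates of $c/n^t$ towards zero. Then $c^0=c$, and $c^T=0$ for $T=\lfloor\log C/\log n\rfloor+1$. It suffices to turn a maximizer $x$ of $c^{t+1}$ into a maximizer of $c^t$ with $2n$ calls. For $\mu=n,n-1,\ldots,0$, consider
$$
f_\mu(y)=c^t\dt y-\mu\|y-x\|_1\mbox{.}
$$
Since $\|c^t-nc^{t+1}\|_\infty<n$, the vertex $y^n=x$ maximizes $f_n$. Given a maximizer $y^{\mu+1}$ of $f_{\mu+1}$, augment with respect to $f_\mu$ until a maximizer $y^\mu$ is reached. As $f_\mu$ takes integer values, the number of augmentations is at most
$$
f_\mu(y^\mu)-f_\mu(y^{\mu+1})\leq\|y^\mu-x\|_1-\|y^{\mu+1}-x\|_1\mbox{.}
$$
These bounds telescope to at most $n$, and $n$ further calls report optimality.
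\end{proof}

In particular, $O(n)$ calls suffice when $C$ is polynomial in $n$, and Theorem~\ref{thm.main} would be false if lengths were not charged. Two questions are left open. We have not proven a superlinear lower bound, valid for all algorithms, on the number of augmentation calls alone. We also do not know whether the factor $\log\ell$ between Theorem~\ref{thm.main} and Proposition~\ref{prop.cost} can be removed.

\end{document}
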